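\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\ev}[1]{\langle\psi|#1|\psi\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{The Exact Worst-Case Holevo Leakage of Large Mosaics of Balanced Block Designs on Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a modular wiretap code guarantees when only the Holevo information $\chi$ of the eavesdropper about a uniform codeword is known. Let the security function be a mosaic of balanced incomplete block designs with $v>121$ points and $a$ colors. We prove that the leakage is at most $\frac{\log a}{\log v}\chi$ for every finite-dimensional quantum eavesdropper and every message distribution independent of the seed. Equality holds exactly for erasure channels, and no security function has a better guarantee. For classical eavesdroppers the restriction on $v$ is not needed. For uniform messages the bound survives unlimited reuse of one seed, even if the eavesdropper's channel acts jointly on all codewords. We also obtain a leftover hash lemma for the conditional von Neumann entropy without additive error, for two-universal families that shrink the alphabet by a factor of at least $12$, and an analogue for unitary $2$-designs in dimension greater than $9$.
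\end{abstract}

\tableofcontents

\section{Introduction}

In the wiretap channel of Wyner \cite{Wy}, a message has to reach one receiver and stay hidden from another. The version with quantum outputs was treated in \cite{CWY} and \cite{De}. Semantic security \cite{BTV} asks for secrecy under every distribution of the message.

A modular code places a seeded security function in front of an ordinary transmission code. Wiese and Boche \cite{WB} proposed mosaics of combinatorial designs as security functions, and Boche, Cai and Wiese \cite{BCW} showed that they also protect against quantum eavesdroppers. The bound of \cite{BCW} involves the R\'enyi $2$-relative entropy of the eavesdropper's channel. It is small when the blocks are large compared with the exponential of that quantity.

Suppose now that the designer knows only the Holevo information of the eavesdropper, or that the blocks have turned out to be too small. How much of the message is still protected? If the eavesdropper knows a tenth of the codeword, the data processing inequality allows all of this knowledge to concern the much shorter message. We show that a mosaic of balanced incomplete block designs (BIBDs) prevents this: she learns at most a tenth of the message length.

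More precisely, let the mosaic have $v$ points, block size $k$ and $a=v/k$ colors. Assume that $\max\{k,a\}\ge12$, which is automatic for $v>121$, or that the eavesdropper's channel $V$ is classical. Let $L(f,V)$ be the leakage for the worst message distribution, and let $\chi(V)$ be the Holevo information of $V$ for uniform input. Theorem \ref{thm:leak} states that
\begin{equation}\label{eq:intro}
\frac{L(f,V)}{\log a}\le\frac{\chi(V)}{\log v},
\end{equation}
with equality if and only if $V$ is an erasure channel. Every security function leaks at least this much on an erasure channel. Hence these mosaics are optimal in the worst case, for all values of $\chi(V)$ at once. Under the same assumptions, Corollary \ref{cor:hash} gives
\begin{equation}\label{eq:intro2}
\frac{H(f(S,X)|SZ)}{\log a}\ge\frac{H(X|Z)}{\log v}
\end{equation}
for an arbitrary source $X$ with side information $Z$ and an independent seed $S$. Since there is no error term, the chain rule extends (\ref{eq:intro2}) to any number of correlated sources hashed with a single seed. We also treat group divisible designs, at the price of an additive term. For non-commuting outputs, the finitely many pairs $(k,a)$ with $k,a\le11$ remain open.

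These bounds complement \cite{BCW} and the leftover hash lemma \cite{TSSR}, whose recent sharp forms \cite{RT,RC} use smooth and R\'enyi entropies. Such quantities can certify that the leakage is negligible. The equality case of (\ref{eq:intro}) shows that the Holevo information cannot do so unless $\frac{\log a}{\log v}\chi(V)$ is itself negligible.

The closest earlier result that we know is due to Bristiel and Caputo \cite[Theorem 1.1]{BC}. They found the optimal entropy constant, $\log k/\log v$ in our normalization, for scalar functions and the design consisting of \emph{all} $k$-subsets. Theorem \ref{thm:ineq} shows that every BIBD has this constant, and that the constant is unchanged for matrix-valued functions when $\max\{k,v/k\}\ge12$. For the family of all surjective linear maps, (\ref{eq:intro2}) follows from strong subadditivity by the argument of Han \cite{Han}, because such a map selects coordinates in a random basis. A general design has no such product structure. Entropy contraction with a quantum reference system has been estimated for wide classes of channels, see \cite{GR,GG,GW}. We are not aware of an earlier exact value for general designs.

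Our proof examines the first-order condition at a minimizer, an idea used for classical Markov chains by Caputo, M\"unch and Salez \cite{CMS}. We test this condition on an eigenvector for the largest eigenvalue. The main new ingredient is Lemma \ref{lem:mono}, which controls the resulting logarithms of non-commuting operators. For pure states, the quantity in that lemma is the skew divergence of Audenaert \cite{Au}. For small blocks we pass to a Gram matrix, in the spirit of the duality in \cite{Re}.

\section{Basic Notations and Definitions}

\subsection{States and Channels}

All sets are finite and all Hilbert spaces are finite-dimensional. For a positive semidefinite operator $M$, not necessarily normalized, we put $H(M)=-\tr M\log M$. Conditional entropy, mutual information $I$ and relative entropy $D$ have their usual von Neumann meaning. The statements hold for any base of the logarithm, and the proofs use the natural one.

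A classical-quantum channel $V$ assigns a state $V(x)$ on $\cH$ to each $x\in\cX$. We write $v=|\cX|$ and
\[
\sigma=\frac1v\sum_xV(x),\qquad \chi(V)=H(\sigma)-\frac1v\sum_xH(V(x)).
\]
We call $V$ \textbf{classical} if its outputs commute. We call it an \textbf{erasure channel} if
\[
V(x)=(1-p)\,\omega+p\,\omega_x
\]
for some $p\in[0,1]$, where the states $\omega$ and $\omega_x$, $x\in\cX$, have pairwise orthogonal supports. States with coefficient zero are omitted. For such a channel, $\chi(V)=p\log v$.

We use three standard facts. First, $\ln$ is operator monotone. Second, the operator Jensen inequality \cite{HP} gives
\begin{equation}\label{eq:jensen}
\sum_iC_i^*(\ln M_i)C_i\le\ln\sum_iC_i^*M_iC_i
\qquad\text{if }M_i>0,\ \sum_iC_i^*C_i=1 .
\end{equation}
Third, if $0\le E\le M$, then $M+tE\ge0$ for $|t|<1$ and
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Big|_{t=0}H(M+tE)=-\tr E(\ln M+1).
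\end{equation}
For singular $M$, the expression $\ev{\ln M}$ occurs only with $\psi$ in the range of $M$. It is then the limit of $\ev{\ln(M+\epsilon)}$ as $\epsilon\searrow0$, so the first two facts still apply to it.

\subsection{Designs, Mosaics and Covers}

Consider $k$-subsets $B_s\subset\cX$, called blocks, indexed by $s\in\cS$. We assume $1<k<v$ and that each point lies in $r$ blocks. The family is a $(v,k,\lambda)$ \textbf{BIBD} if each pair of distinct points lies in $\lambda$ blocks. Counting gives $\lambda(v-1)=r(k-1)$. It is a \textbf{group divisible design (GDD)} if $\cX$ splits into $m\ge2$ classes of size $u$, and a pair lies in $\lambda_1$ or $\lambda_2$ blocks according as its points belong to the same class or not.

A function $f:\cS\times\cX\to\cA$ defines blocks $B_{s,\alpha}=\{x:f(s,x)=\alpha\}$. It is the \textbf{functional form of a mosaic} of BIBDs, or of GDDs, if for each color $\alpha$ the member $(B_{s,\alpha})_{s\in\cS}$ is such a design, with parameters independent of $\alpha$. Then $a=|\cA|=v/k$ and $|\cS|=ra$. The \textbf{color rate} \cite{WB} is
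\[
R_f=\frac{\log a}{\log v}.
\]

\begin{definition}
Let $v\ge2$ and $0<\delta<1$. A \textbf{$\delta$-cover} of $\cX$ assigns weights $w_B\ge0$ to the nonempty sets $B\subset\cX$ so that
\[
\sum_{B\ni x}w_B=1\quad\text{for all }x,\qquad
\sum_{B\ni x,y}w_B\le\delta\quad\text{for all }x\ne y.
\]
We put $\kappa=1+\delta(v-1)$ and $\theta=\log\kappa/\log v$.
\end{definition}

A design becomes a cover when each block index contributes weight $1/r$ to its block. For a BIBD we take $\delta=\lambda/r$, so that $\kappa=k$.

\subsection{Modular Codes and Their Leakage}

Let $\cX$ be the message set of a reliable public code. We regard its encoder as part of the eavesdropper's channel $V$. The seed $S$ is uniform on $\cS$, public, and independent of the message. To send $\alpha$ with seed $s$, the sender transmits a uniform element of $B_{s,\alpha}$. The receiver decodes that element and applies $f(s,\cdot)$. The eavesdropper holds
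\[
Z_s(\alpha)=\frac1{|B_{s,\alpha}|}\sum_{x\in B_{s,\alpha}}V(x).
\]

\begin{definition}
The \textbf{leakage} of $f$ on $V$ is
\[
L(f,V)=\max_P\frac1{|\cS|}\sum_s\chi(P;Z_s),
\]
where $P$ ranges over the distributions on $\cA$, and $\chi(P;Z_s)$ is the Holevo information of the ensemble $(P(\alpha),Z_s(\alpha))_\alpha$.
\end{definition}

This is the quantity bounded in \cite{BCW}. The definition makes sense for any $f$ such that every $f(s,\cdot)$ is onto.

\section{Main Results}

Section \ref{sec:ineq} proves an entropy inequality for covers. Section \ref{sec:leak} applies it to one member of a mosaic at a time, which bounds the leakage for all message distributions. Section \ref{sec:reuse} applies it to the whole mosaic, which permits reuse of the seed.

\subsection{An Entropy Inequality for Designs}\label{sec:ineq}

\begin{lemma}\label{lem:mono}
Let $0\le\rho\le1$ and $0\le\tau\le1$ be operators, and let $\psi$ be a unit vector with $\rho\psi=\psi$. For $0<z<1$ put
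\[
Y_z=z\rho+(1-z)\tau,\qquad g(z)=\frac{\ev{\ln Y_z}}{\ln z}.
\]
Then $g$ is nondecreasing on $(0,\frac1{12}]$. If $g$ takes the same value at two points of this interval, then $\psi=\psi_0+\psi_1$ with
\[
\rho\psi_0=\psi_0,\qquad\tau\psi_0=0,\qquad\rho\psi_1=\tau\psi_1=\psi_1 .
\]
If $\psi$ is an eigenvector of $\tau$, both statements hold on all of $(0,1)$.
\end{lemma}

\begin{proof}
Write $\ell=\ln(1/z)$. If $\tau\psi=c\psi$, then $\ell g=-\ln(c+(1-c)e^{-\ell})$. This function of $\ell$ vanishes at $0$ and is concave, strictly so unless $c\in\{0,1\}$. The last assertion follows.

In general, restrict all operators to the range of $\rho+\tau$. Fix $z\le\frac1{12}$ and put $Y=Y_z$ and $K=z\rho$. The spectrum of $Y$ lies in $(0,1]$, and
\begin{equation}\label{eq:K}
0\le K\le Y,\qquad K\le z,\qquad K\psi=z\psi.
\end{equation}
Define
\[
\Lambda(y)=\int_0^\infty\frac{dt}{(1+t)(t+y)}=\frac{\ln(1/y)}{1-y},\qquad
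\Lambda=\Lambda(z),\qquad
\xi=\frac{1-z\Lambda(2\Lambda-1)}{z(\Lambda-1)} .
\]
All integrals below are over $t\in(0,\infty)$.

\emph{Step 1: $\xi\ge0$.} We have $\Lambda=\ell+\ell/(e^\ell-1)$. Thus $d\Lambda/d\ell\le1$ and $\Lambda\ge\ln12>2.4$. The derivative of $\ln(z\Lambda(2\Lambda-1))$ with respect to $\ell$ is at most $-1+\frac1{2.4}+\frac2{3.8}<0$. It therefore suffices to take $z=\frac1{12}$. There $\Lambda=\frac{12}{11}\ln12<2.711$, and $2.711\cdot4.422<12$.

\emph{Step 2: reduction to a scalar inequality.} Put $\varphi_t=(t+Y)^{-1}\psi$ and $q=\int\langle\varphi_t|K|\varphi_t\rangle dt$. We have
\[
\frac d{dz}\ev{\ln Y_z}=\int\langle\varphi_t|(\rho-\tau)|\varphi_t\rangle dt=\frac{q-z}{z(1-z)},
\]
because $z(1-z)(\rho-\tau)=K-zY$ and $\int\langle\varphi_t|Y|\varphi_t\rangle dt=1$. Hence
\begin{equation}\label{eq:gprime}
z\ell^2g'(z)=-\ev{\ln Y}-\Lambda\cdot(q-z).
\end{equation}
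By (\ref{eq:K}) and Step 1, $K^{1/2}(Y^{-1}+\xi)K^{1/2}\le1+\xi z$. This is equivalent to $K\le(1+\xi z)(Y^{-1}+\xi)^{-1}$, that is,
\begin{equation}\label{eq:Kbound}
K-z\le(Y-z)(1+\xi Y)^{-1}.
\end{equation}
Since $(K-z)\psi=0$, the number $\langle\varphi_t|(K-z)|\varphi_t\rangle$ does not change when $\varphi_t$ is replaced by $\varphi_t-\psi/(1+t)$. We make this replacement and then apply (\ref{eq:Kbound}). With
\[
b(y)=\int\Big(\frac1{t+y}-\frac1{t+1}\Big)^2dt=\frac1y-2\Lambda(y)+1
\]
and $\int\|\varphi_t\|^2dt=\ev{Y^{-1}}$, we obtain
\[
q\le z\ev{Y^{-1}}+\ev{(Y-z)(1+\xi Y)^{-1}b(Y)}.
\]
Now (\ref{eq:gprime}) gives $z\ell^2g'(z)\ge\Lambda\cdot\ev{\Xi(Y)}$, where
\[
\Xi(y)=\frac{\ln(1/y)}{\Lambda}-\frac{z(1-y)}y-\frac{(y-z)b(y)}{1+\xi y}.
\]

\emph{Step 3: $\Xi\ge0$ on $(0,1]$, with zeros only at $z$ and $1$.} Put
\[
d\nu_y=\frac{dt}{(1+t)(t+z)(t+y)},\qquad
J(y)=\int t\,d\nu_y,\qquad
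h(y)=1-2y\int\frac{t+z}{1+t}\,d\nu_y .
\]
The integral formula for $\Lambda(y)$ yields
\[
y\Lambda(y)-z\Lambda=(y-z)J(y),\qquad
yb(y)=(1-y)h(y),\qquad
\Lambda=J(y)+y\int d\nu_y .
\]
By the first two identities,
\begin{equation}\label{eq:Xi}
\Xi(y)=\frac{(y-z)(1-y)}{y(1+\xi y)\Lambda}\,\big[(1+\xi y)J(y)-\Lambda h(y)\big].
\end{equation}
By the third, the bracket equals $y\int\phi\,d\nu_y$ with
\[
\phi(t)=\xi t-1+2\Lambda\,\frac{t+z}{1+t}.
\]
This function is strictly increasing.

The bracket vanishes at $y=z$. Indeed, $J(z)$ is the derivative of $y\Lambda(y)$ at $z$, so
\[
J(z)=\frac{\Lambda-1}{1-z},\qquad h(z)=\frac{1+z-2z\Lambda}{1-z},
\]
and the definition of $\xi$ says precisely that $(1+\xi z)J(z)=\Lambda h(z)$. Hence $\int\phi\,d\nu_z=0$, and $\phi$ changes sign at a single point $t_0>0$. Consequently
\[
\int\phi\,d\nu_y=\int\phi(t)\Big(\frac{t+z}{t+y}-\frac{t_0+z}{t_0+y}\Big)d\nu_z .
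\]
For $t\ne t_0$ the integrand has the sign of $y-z$. So the bracket in (\ref{eq:Xi}) has the sign of $y-z$, which proves the claim of Step 3.

It follows that $g'\ge0$ on $(0,\frac1{12}]$. If $g$ takes a value twice, then $g'(z)=0$ for some $z$ in this interval. By Steps 2 and 3, $\psi=\psi_0+\psi_1$ with $Y\psi_0=z\psi_0$ and $Y\psi_1=\psi_1$. Since $\rho,\tau\le1$, we get $\rho\psi_1=\tau\psi_1=\psi_1$. Then $\rho\psi_0=\psi_0$, and $Y\psi_0=z\psi_0$ forces $\tau\psi_0=0$.
\end{proof}

For a tuple $M=(M_x)_{x\in\cX}$ of positive semidefinite operators on $\cH$, write $M_B=\sum_{x\in B}M_x$. We call a joint eigenvector of the $M_x$ \textbf{common} if its eigenvalue is the same for all $x$, and \textbf{private} if its eigenvalue is nonzero for exactly one $x$.

\begin{theorem}\label{thm:ineq}
Let $w$ be a $\delta$-cover of $\cX$ and let $M$ be such a tuple. Assume one of the following:
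\begin{itemize}
\item[(i)] $\kappa\ge12$;
\item[(ii)] $w$ is the cover of a BIBD, with $\kappa=k$ and $v/k\ge12$;
\item[(iii)] the $M_x$ commute.
\end{itemize}
Then
\begin{equation}\label{eq:main}
\sum_Bw_BH(M_B)\ge(1-\theta)\sum_xH(M_x)+\theta H(M_\cX).
\end{equation}
If equality holds, then $\cH$ has an orthonormal basis of joint eigenvectors, each of which is common or private.
\end{theorem}

\begin{proof}
Let $F(M)$ be the left side of (\ref{eq:main}) minus the right side. In case (iii) we consider only tuples that are diagonal in a fixed basis. Since $H(cE)=cH(E)-c\ln c\,\tr E$ and $\sum_Bw_BM_B=M_\cX$, we have $F(cM)=cF(M)$ for $c>0$. By compactness there is a smallest $\gamma\ge0$ such that
\[
F(M)+\gamma\tr M_\cX\ge0\qquad\text{for all tuples }M\text{ on }\cH.
\]
If $\gamma>0$, some nonzero tuple attains equality. We prove the following claim.

\medskip
\emph{If $M\ne0$ and $F(M)+\gamma\tr M_\cX=0$, then $\gamma=0$ and $M$ has a common or a private eigenvector.}
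\medskip

The claim gives (\ref{eq:main}). It also gives the equality statement by induction on $\dim\cH$, because $F$ is then nonnegative and additive under direct sums. To prove the claim, we use that the derivative of $F+\gamma\tr M_\cX$ vanishes along two-sided variations of the minimizer $M$.

\emph{Cases (i) and (iii).} Rescale so that $\max_y\|M_y\|=1$. Choose $x$ and a unit vector $\psi$ with $M_x\psi=\psi$, in case (iii) from the fixed basis. Replace $M_x$ by $M_x+t\proj\psi$. By (\ref{eq:deriv}) and $\ev{\ln M_x}=0$, stationarity reads
\begin{equation}\label{eq:EL1}
\gamma=\sum_{B\ni x}w_B\ev{\ln M_B}-\theta\ev{\ln M_\cX}.
\end{equation}
Use the notation of Lemma \ref{lem:mono} with $\rho=M_x$ and $\tau=\frac1{v-1}\sum_{y\ne x}M_y$. Then
\[
\sum_{B\ni x}w_BM_B\le\rho+(\kappa-1)\tau=\kappa Y_{1/\kappa},\qquad M_\cX=vY_{1/v}.
\]
By (\ref{eq:EL1}), (\ref{eq:jensen}) and operator monotonicity,
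\[
0\le\gamma\le\ev{\ln(\kappa Y_{1/\kappa})}-\theta\ev{\ln(vY_{1/v})}
=\big(g(1/v)-g(1/\kappa)\big)\ln\kappa .
\]
By the lemma the right side is at most $0$. Thus $\gamma=0$, and $\psi=\psi_0+\psi_1$ as in the lemma. If $\psi_1\ne0$, then $\tau\psi_1=\psi_1$ and $M_y\le1$ show that $\psi_1$ is common. Otherwise $\tau\psi=0$, and $\psi$ is private.

\emph{Case (ii).} Rescale so that $\|M_\cX\|=1$, and choose a unit vector $\zeta$ with $M_\cX\zeta=\zeta$. Define $T:\mathbb C^{\cX}\otimes\cH\to\cH$ by $T(|x\rangle\otimes\varphi)=M_x^{1/2}\varphi$. Let $P_B$ be the projection onto $\mathbb C^B\otimes\cH$, so that $M_B=TP_BT^*$. Put
\[
\rho=T^*T,\qquad\psi=T^*\zeta,\qquad\Delta=\sum_xP_x\rho P_x .
\]
Then $\|\rho\|=1$, and $\psi$ is a unit vector with $\rho\psi=\psi$.

Replace every $M_x$ by $C_tM_xC_t$, where $C_t=(1+t\proj\zeta)^{1/2}$. The operator $C_tM_BC_t$ has the same nonzero eigenvalues as
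\[
P_BT^*C_t^2TP_B=P_B(\rho+t\proj\psi)P_B .
\]
By (\ref{eq:deriv}), stationarity now reads
\[
\gamma=\sum_Bw_B\ev{P_B\ln(P_B\rho P_B)P_B}-(1-\theta)\ev{\ln\Delta}.
\]
For a BIBD we have $\sum_Bw_BP_B=1$ and $\sum_Bw_BP_B\rho P_B=\delta\rho+(1-\delta)\Delta$. So (\ref{eq:jensen}) gives
\begin{equation}\label{eq:EL2}
\gamma\le\ev{\ln(\delta\rho+(1-\delta)\Delta)}-(1-\theta)\ev{\ln\Delta}.
\end{equation}
Identify $\cX$ with $\{0,\dots,v-1\}$ and put
\[
U=\sum_xe^{2\pi ix/v}P_x,\qquad\tau=\frac1{v-1}\sum_{j=1}^{v-1}U^j\rho U^{-j}.
\]
Then $0\le\tau\le1$ and $\Delta=Y_{1/v}$. Since $\delta+(1-\delta)/v=k/v$, we also have $\delta\rho+(1-\delta)\Delta=Y_{k/v}$. Thus (\ref{eq:EL2}) becomes
\[
0\le\gamma\le\big(g(1/v)-g(k/v)\big)\ln(v/k).
\]
As $k/v\le\frac1{12}$, the lemma again gives $\gamma=0$ and $\psi=\psi_0+\psi_1$.

Note that $P_x=\frac1v\sum_{j=0}^{v-1}e^{2\pi ijx/v}U^{-j}$. If $\psi_1\ne0$, then every $U^j\rho U^{-j}$ fixes $\psi_1$. Hence $\rho$ fixes every $U^{-j}\psi_1$, and so every $P_x\psi_1$. Choose $x$ with $P_x\psi_1\ne0$. The vector $\zeta'=TP_x\psi_1$ satisfies $T^*\zeta'=P_x\psi_1$, so it is nonzero and $M_y\zeta'=TP_yP_x\psi_1$. It is therefore private. If $\psi_1=0$, then $\tau\psi=0$, so $TU^{-j}\psi=0$ for $1\le j<v$. Then $M_x\zeta=TP_x\psi=T\psi/v=\zeta/v$ for all $x$, and $\zeta$ is common.
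\end{proof}

\subsection{Leakage of Mosaics of Designs}\label{sec:leak}

\begin{theorem}\label{thm:leak}
Let $f$ be the functional form of a mosaic of $(v,k,\lambda)$ BIBDs with $a$ colors, and let $V$ be a classical-quantum channel. Assume that $\max\{k,a\}\ge12$ or that $V$ is classical. Then
\[
L(f,V)\le R_f\,\chi(V),
\]
with equality if and only if $V$ is an erasure channel.
\end{theorem}

\begin{proof}
Fix $\alpha$. We apply Theorem \ref{thm:ineq} to the cover given by the member $\alpha$ and to $M_x=V(x)/v$. Here $M_{B_{s,\alpha}}=Z_s(\alpha)/a$ and $|\cS|=ra$, so (\ref{eq:main}) reads
\[
\frac1{|\cS|}\sum_sH(Z_s(\alpha))+\log a\ge(1-\theta)\Big(\frac1v\sum_xH(V(x))+\log v\Big)+\theta H(\sigma).
\]
The average of $Z_s(\alpha)$ over $s$ is $\sigma$. Subtracting both sides from $H(\sigma)+\log a$ therefore gives
\begin{equation}\label{eq:member}
\frac1{|\cS|}\sum_sD(Z_s(\alpha)\|\sigma)\le(1-\theta)\chi(V)+\log\frac\kappa k .
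\end{equation}
For a BIBD the right side is $R_f\chi(V)$. For every $P$ and $s$,
\begin{equation}\label{eq:radius}
\chi(P;Z_s)\le\sum_\alpha P(\alpha)D(Z_s(\alpha)\|\sigma),
\end{equation}
because the difference is $D(\sum_\alpha P(\alpha)Z_s(\alpha)\|\sigma)$. Averaging over $s$ proves the bound.

If $L(f,V)=R_f\chi(V)$, then (\ref{eq:member}) is an equality for some $\alpha$. By Theorem \ref{thm:ineq}, $V(x)$ is the sum of an operator independent of $x$ and an operator supported on the vectors private to $x$. All these supports are orthogonal, and the private parts have equal trace. So $V$ is an erasure channel. Conversely, on an erasure channel a uniform message has $\chi(P;Z_s)=p\log a=R_f\chi(V)$ for every $s$.
\end{proof}

\begin{remark}
The last computation uses only that the $a$ blocks of a seed are nonempty and disjoint. Hence for every security function with $a$ messages and every $c\in[0,\log v]$ there is a channel with $\chi(V)=c$ and leakage at least $c\log a/\log v$. A mosaic of BIBDs with $\max\{k,a\}\ge12$ never leaks more than this.
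\end{remark}

\begin{corollary}\label{cor:gdd}
Let $f$ be the functional form of a mosaic of GDDs, and put $\kappa=1+(v-1)\max\{\lambda_1,\lambda_2\}/r$. If $k\ge12$ or $V$ is classical, then
\[
L(f,V)\le R_f\,\chi(V)+\log\frac\kappa k .
\]
If $\lambda_1\le\lambda_2$, the last term is less than $\log(1+1/k)$.
\end{corollary}

\begin{proof}
Counting the pairs through a point gives $\kappa\ge k$, so $1-\theta\le R_f$. If $\kappa=v$, the bound follows from $L(f,V)\le\log a$. Otherwise each member is a cover with this $\kappa$, and (\ref{eq:member}) and (\ref{eq:radius}) hold as before.

Let $N$ be the incidence matrix of a member. On vectors that are constant on classes and sum to zero, $NN^*$ has the eigenvalue $r-\lambda_1+u(\lambda_1-\lambda_2)=rk-v\lambda_2$. Hence $\lambda_2/r\le k/v$, and $\lambda_1\le\lambda_2$ implies $\kappa<k+1$.
\end{proof}

Some additive term is needed for general GDDs. Replace each point of a mosaic of BIBDs on $m$ points by a class of $u\ge2$ copies, and let $V$ reveal the class. Then $L(f,V)=\log a$, although $\chi(V)=\log m<\log v$.

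\subsection{Equivocation and Reuse of the Seed}\label{sec:reuse}

\begin{corollary}\label{cor:hash}
Let $X$ have any distribution on $\cX$, let $Z$ be quantum side information, and let $S$ be independent of $XZ$. Suppose that $f:\cS\times\cX\to\cA$ satisfies $\Pr[f(S,x)=f(S,y)]\le\delta$ for all $x\ne y$, where $0<\delta<1$. If $\kappa=1+\delta(v-1)\ge12$ or $Z$ is classical, then
\[
H(f(S,X)|SZ)\ge\Big(1-\frac{\log\kappa}{\log v}\Big)H(X|Z).
\]
If $f$ is the functional form of a mosaic of BIBDs, and $\max\{k,a\}\ge12$ or $Z$ is classical, then $H(f(S,X)|SZ)\ge R_fH(X|Z)$.
\end{corollary}

\begin{proof}
Write the state of $XZ$ as $\sum_x\proj x\otimes M_x$. Let $w_B$ be the probability that $B$ is a fibre of $f(S,\cdot)$. This is a $\delta$-cover. For a mosaic of BIBDs it is the cover of the BIBD formed by the blocks of all members together. We have
\begin{align*}
H(f(S,X)|SZ)&=\sum_Bw_BH(M_B)-H(M_\cX),\\
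H(X|Z)&=\sum_xH(M_x)-H(M_\cX).
\end{align*}
So both claims are (\ref{eq:main}).
\end{proof}

A two-universal family has $\delta=1/a$, so $v/a\le\kappa<v/a+1$. For $v/a\ge12$, such a family therefore retains at least the fraction $\big(\log a-\log(1+a/v)\big)/\log v$ of the conditional entropy.

In \cite{BCW}, a seed is reused a number of times that is small compared with the inverse of the leakage of one use. Part (a) of the next theorem has no such limit, and it allows the eavesdropper's channel to have arbitrary memory.

\begin{theorem}\label{thm:reuse}
Let $f$ be the functional form of a mosaic of BIBDs. Let $n\ge1$ messages $A^n$ be encoded into $X^n$ with independent local randomness, and let $Z$ be the output of a classical-quantum channel $V$ with input alphabet $\cX^n$. Assume that $\max\{k,a\}\ge12$ or that $V$ is classical.
\begin{itemize}
\item[(a)] If one seed $S$ is used for all messages and $A^n$ is uniform, then $I(A^n;Z|S)\le R_f\chi(V)$.
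\item[(b)] If independent seeds $S^n$ are used, then $I(A^n;Z|S^n)\le R_f\chi(V)$ for every distribution of $A^n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For each seed the blocks partition $\cX$ into sets of equal size. Hence $X^n$ is uniform and $X^nZ$ is independent of $S$. Since $A^{i-1}$ is a function of $S$ and $X^{i-1}$, strong subadditivity and Corollary \ref{cor:hash} give
\[
H(A^n|SZ)\ge\sum_iH(A_i|SZX^{i-1})\ge R_f\sum_iH(X_i|ZX^{i-1})=R_fH(X^n|Z).
\]
Subtract this from $n\log a=R_f\,n\log v$.

(b) By (\ref{eq:radius}) it suffices to bound $I(S^n;Z)$ when the message is a fixed sequence $\alpha^n$. Then $X^n$ is uniform. Given $X^n$, the $S_i$ are independent, and $S_i$ is uniform among the $r$ seeds $s$ with $f(s,X_i)=\alpha_i$. Therefore
\begin{align*}
I(S^n;Z)&=\sum_iI(S_i;ZS^{i-1})\le\sum_iI(S_i;ZX^{i-1})\\
&\le R_f\sum_iI(X_i;ZX^{i-1})=R_f\chi(V).
\end{align*}
The two equalities are the chain rule for independent variables. The first inequality is data processing. The second is (\ref{eq:member}) for the channel from $X_i$ to $ZX^{i-1}$.
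\end{proof}

\begin{remark}
Uniformity cannot be dropped in (a). Fix $\alpha$, and let $V$ report whether $x^n\in\bigcup_sB_{s,\alpha}^n$. This set has density at most $|\cS|a^{-n}$, so $\chi(V)\to0$ as $n\to\infty$. Let a fair coin decide whether the message is $(\alpha,\dots,\alpha)$ or uniform. The eavesdropper identifies the coin with error tending to zero, so the leakage tends to one bit.
\end{remark}

\section{Further Remarks}

\begin{example}
The security function of Hayashi and Matsumoto \cite{HM} multiplies $x\in\mathbb F_{q^t}$ by a nonzero seed, adds a second seed, and reduces modulo a subspace of dimension $\ell$, where $0<\ell<t$. It is identified in \cite{BCW} as a mosaic of BIBDs with $v=q^t$ and $k=q^\ell$. For $q^t>121$, its worst-case leakage among all channels with $\chi(V)=c$ is thus exactly $(1-\ell/t)c$. On an erasure channel this is $p\log a$, whereas the R\'enyi bound of \cite{BCW} evaluates to $\log(1+p(a-1))$.
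\end{example}

Lemma \ref{lem:mono} also applies when the hashed system is quantum. The next theorem is a von Neumann counterpart of the decoupling theorem \cite{DBWR}.

\begin{theorem}
Let $Q=Q_1Q_2$ have dimension $d=d_1d_2$, where $d_1,d_2\ge2$ and $\max\{d_1,d_2\}\ge4$. Let $U$ be drawn from a unitary $2$-design on $Q$. Then every state $\rho$ of $QZ$ satisfies
\[
\mathbb E\,H(Q_1|Z)_{U\rho U^*}\ge\frac{\log d_1}{\log d}\,H(Q|Z)_\rho .
\]
\end{theorem}

\begin{proof}
With $\beta=\log d_2/\log d$, the claim is
\[
\mathbb E\,H(Q_1Z)\ge\beta H(Z)+(1-\beta)H(QZ).
\]
If $Z'$ purifies $\rho$, these three entropies equal $H(Q_2Z')$, $H(QZ')$ and $H(Z')$. So the claim is equivalent to the one for $Q_2$ and $Z'$, and we may assume $d_2\ge4$.

For positive semidefinite $\rho$ put
\[
\Phi_U(\rho)=U^*\Big(\tr_{Q_2}(U\rho U^*)\otimes\frac{1_{Q_2}}{d_2}\Big)U,\qquad
\Pi(\rho)=\frac{1_Q}d\otimes\tr_Q\rho .
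\]
We must show that the homogeneous function
\[
F(\rho)=\mathbb E\,H(\Phi_U(\rho))-\beta H(\Pi(\rho))-(1-\beta)H(\rho)
\]
is nonnegative. Otherwise there is $\gamma>0$ such that $F(\rho)+\gamma\tr\rho$ has minimum zero, attained at some $\rho$ with $\|\rho\|=1$. Choose a unit vector with $\rho\psi=\psi$ and vary $\rho$ in the direction $\proj\psi$. The maps $\Phi_U$ and $\Pi$ are orthogonal projections onto subalgebras, so (\ref{eq:deriv}) gives
\[
\gamma=\mathbb E\,\ev{\ln\Phi_U(\rho)}-\beta\ev{\ln\Pi(\rho)}.
\]
On the operators of $Q$, the projection $\Phi_U$ has rank $d_1^2$. By the $2$-design property and Schur's lemma, $\mathbb E\,\Phi_U=\delta\,\mathrm{id}+(1-\delta)\Pi$ with $\delta=(d_1^2-1)/(d^2-1)$. Let $\tau$ be the average of the conjugates of $\rho$ by the $d^2-1$ nontrivial Weyl operators on $Q$. Then $\Pi(\rho)=Y_{1/d^2}$ and $\mathbb E\,\Phi_U(\rho)=Y_{1/d_2^2}$. Since $d_2^2\ge12$, (\ref{eq:jensen}) and Lemma \ref{lem:mono} give
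\[
\gamma\le\big(g(1/d^2)-g(1/d_2^2)\big)\ln d_2^2\le0,
\]
a contradiction.
\end{proof}

No other factor is possible here. Equality holds both when $Q$ is maximally mixed and independent of $Z$ and when $Q$ is maximally entangled with $Z$, and $H(Q|Z)$ has opposite signs in these two cases.

The number $12$ enters only through Step 1 of Lemma \ref{lem:mono}. We do not know whether Theorem \ref{thm:leak} holds for all non-commuting outputs when $k\le11$ and $a\le11$.

\end{document}
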